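# Recovering an anisotropic diffusion tensor from one rough source by a constrained Gauss–Newton evolution equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We recover a symmetric matrix coefficient $a$ in $-\operatorname{div}(a\nabla u)=f$ from one noisy $L^2$ measurement of $u$ on a smooth bounded domain in dimension two or three. The coefficient lies in a known bounded, uniformly elliptic subset of $H^s$, where $s\ge2$ is an integer. Uniqueness fails if $f\in H^{s-1}$ on some ball. We show that the whole tensor is determined if the known source is uniformly rough of Hölder order $r\in(-2,s-1)$, as are white noise and certain positive continuous functions. The supremum of the attainable Hölder exponents for the $L^2$ error is $1-(r+2)/(s+\min\{r+2,1\})$. A constrained Gauss–Newton evolution equation with the discrepancy principle attains every smaller exponent from every admissible initial guess. For this global result, either the misfit is measured in a suitable norm equivalent to that of $L^2$, or a suitable smooth oscillation is added to the source.

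**Keywords:** anisotropic diffusion; single measurement; rough source; Gauss–Newton evolution equation; global convergence; optimal rates

**AMS Subject Classifications:** 65J15; 65J20; 35R30

## 1. Introduction

We study the equation $F(a)=y$, where $F(a)=u$ solves the groundwater problem

$$-\operatorname{div}(a\nabla u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $\Omega\subset\mathbb R^N$ is smooth and bounded, $N\in\{2,3\}$, and the unknown $a$ is a field of symmetric matrices. Fix an integer $s\ge2$ and $g\in H^{s+1/2}(\partial\Omega)$. Let $X$ be the Hilbert space of symmetric matrix fields in $H^s(\Omega)$. The true coefficient $a^\dagger$ belongs to

$$D:=\{a\in X:\ \|a\|_X\le R,\ \ a\ge R^{-1}I\text{ in }\Omega\},$$

where $R$ is any number so large that $I$ is an interior point of $D$. The data are one function $y^\delta$ with

$$\|y^\delta-F(a^\dagger)\|_{L^2(\Omega)}\le\delta. \tag{1.2}$$

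Given $a_0\in D$, we use the evolution equation

$$\frac{d}{dt}a^\delta(t)=-a^\delta(t)+\operatorname*{argmin}_{z\in D}Q(z;a^\delta(t),t),\qquad a^\delta(0)=a_0, \tag{1.3}$$

where

$$Q(z;a,t):=\|F(a)+F'(a)(z-a)-y^\delta\|_Y^2+\alpha(t)\|z-a_0\|_X^2.$$

The function $\alpha$ is positive, $C^1$ and nonincreasing, with limit zero. The Hilbert norm $\|\cdot\|_Y\le\|\cdot\|_{L^2}$ is equivalent to the $L^2$ norm. For a fixed $\tau>1$, we stop at the first time $t_\delta$ with

$$\|F(a^\delta(t_\delta))-y^\delta\|_Y\le\tau\delta. \tag{1.4}$$

Without the constraint $z\in D$, this is the continuous Gauss–Newton method analysed by Jin [12]. Constrained Gauss–Newton steps are studied in [16]. Jin proves convergence when the initial error is small and orthogonal to the null space of $F'(a^\dagger)$, and he obtains rates under an abstract source condition. He verifies his nonlinearity condition for (1.1) with scalar $a\in H^2$ and arbitrary $f\in H^{-1}$. That verification uses no smoothness of $f$. We will show that roughness of $f$ can replace all three hypotheses on the initial error, even for a tensor.

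At first sight one scalar field cannot determine a tensor, since $a$ and $a+H$ give the same solution whenever $H\nabla u=0$. If $\nabla u$ is rough enough, however, no nonzero $H$ of this kind belongs to $X$. To quantify this, put

$$\Xi:=\{e_i\}\cup\{e_i+e_j:i<j\}.$$

A symmetric matrix $H$ is determined by the numbers $\xi\cdot H\xi$, $\xi\in\Xi$. Fix a real $\chi\in C_c^\infty(B_1)$ with integral one, and define wave packets by

$$\psi_{x,\ell,\eta}(x+\ell y):=\chi(y)e^{i\eta\cdot y}.$$

We write $C^r=B^r_{\infty,\infty}(\mathbb R^N)$ for the Hölder–Zygmund spaces.

**Definition.** A real distribution $f$ is *rough of order $r$* if, for every $\varepsilon>0$, it belongs to $C^{r-\varepsilon}$ and there is $\varepsilon'\in(0,\varepsilon)$ such that

$$\max_{\ell^{-\varepsilon'}\le K\le\ell^{-\varepsilon}}|\langle f,\psi_{x,\ell,K\xi}\rangle|\ge\ell^{N+r+\varepsilon} \tag{1.5}$$

for all sufficiently small dyadic $\ell$, all $x\in\Omega\cap\ell\mathbb Z^N$ and all $\xi\in\Xi$.

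Any source in $C^r$ has this property almost surely after an arbitrarily small Gaussian perturbation of the same order. For $-2<r<s-1$, set

$$\gamma:=r+2,\qquad\gamma_1:=\min\{\gamma,1\},\qquad\kappa_*:=1-\frac{\gamma}{s+\gamma_1}. \tag{1.6}$$

For sources that are rough of order $r$, we prove Hölder stability on $D$ with every exponent $\kappa<\kappa_*$. No source in $C^r$ and no reconstruction method gives a worst-case exponent above $\kappa_*$.

We then show that (1.3)–(1.4) has $L^2$ error $O(\delta^\kappa)$ for all $a_0,a^\dagger\in D$. This requires either a suitable norm $\|\cdot\|_Y$ or, with the plain $L^2$ norm, a smooth oscillation added to $f$. These choices depend on $D$, $f$ and $g$, but not on $a_0$, $a^\dagger$ or $\delta$. Their parameters come from a compactness argument and are not explicit. We do not decide the endpoint $\kappa=\kappa_*$, or whether the plain $L^2$ norm gives global convergence for every rough source.

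Identification of a scalar coefficient from one solution goes back to Richter [14] and Alessandrini [1]. Bonito, Cohen, DeVore, Petrova and Welter [4] prove Hölder stability for positive sources. They list matrix coefficients as an open problem and expect that several right-hand sides are needed. The results on tensors known to us either use several solutions under nondegeneracy assumptions [3], or approximate a solution of minimal norm [7].

A random input has been used in place of many experiments for time-dependent problems [11, 17] and for finite-dimensional families of matrices [6]. Small-scale fluctuations also identify diffusivities in stochastic equations [2]. Condition (1.5) plays the role of Hölder roughness in the deterministic Norris lemma of Hairer and Pillai [9], and our stability proof is a quantitative form of microlocal elliptic regularity. Local minima can be avoided by replacing the output misfit with a convex equation error [13]; here we keep the output misfit. The idea of choosing the input to improve its landscape is known in system identification [8].

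Section 2 establishes the stability estimate and its optimality. Section 3 derives a cone condition valid on all of $D$, and Section 4 applies it to the evolution equation. Section 5 gives deterministic and random examples of rough sources.

Below, $\|\cdot\|$ is the $L^2(\Omega)$ norm, and $\langle\cdot,\cdot\rangle$ denotes its inner product or a duality pairing. Positive constants $c,C$ are uniform over coefficients in $D$.

## 2. Stability estimates

Since $N\le3$, the set $D$ is compact in $W^{1,4}(\Omega)\subset C(\overline\Omega)$. Put

$$A(a):=-\operatorname{div}(a\nabla\,\cdot\,),\qquad V:=H^2\cap H_0^1,\qquad W:=H^{s+1}\cap H_0^1.$$

By standard elliptic regularity, $A(a)$ is an isomorphism

$$W_0^{1,p}\to W^{-1,p}\ \ (1<p<\infty),\qquad W^{2,p}\cap W^{1,p}_0\to L^p\ \ (1<p\le2),\qquad W\to H^{s-1}. \tag{2.1}$$

The bounds are uniform on $D$, because the coefficients are equicontinuous and the terms containing their derivatives are of lower order by Sobolev embedding. By transposition, $A(a)$ extends to an isomorphism $L^2\to V'$, and $\|A(h)\|_{L^2\to V'}\le C\|h\|_{W^{1,4}}$.

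Let $G\in H^{s+1}(\Omega)$ extend $g$. For $f\in V'$, the solution of (1.1) is

$$F(a):=G+A(a)^{-1}\big(f+\operatorname{div}(a\nabla G)\big)\in L^2(\Omega).$$

Both $F$ and $F'$ are Lipschitz on $D$, and $F$ is continuous for the $W^{1,4}$ topology. A direct calculation gives

$$A(a)F'(a)(a-b)=\operatorname{div}((a-b)\nabla G)-A(a-b)(F(a)-G)=A(b)(F(a)-F(b)). \tag{2.2}$$

**Lemma 2.1.** *Let $r>-2$ and $f\in C^{r-\varepsilon}$ for all $\varepsilon>0$. Then $f$ defines an element of $V'$, and $F(D)$ is bounded in $C^\sigma(\overline\Omega)$ for every $0<\sigma<\gamma_1$.*

*Proof.* A Littlewood–Paley decomposition gives $f=f_0+\sum_{j\ge1}\Delta U_j$, where $f_0$ is smooth and bounded and

$$\|U_j\|_\infty+2^{-j}\|\nabla U_j\|_\infty\le C2^{-j(\gamma-\varepsilon)}.$$

If $\psi$ vanishes on $\partial\Omega$, Green's formula and the trace theorem give $|\int_\Omega\psi\Delta U_j|\le C\|U_j\|_\infty\|\psi\|_{W^{2,1}}$. The series therefore converges in $V'$, and we take its sum as the meaning of $f$ there.

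By (2.1) and duality, $u_j:=A(a)^{-1}\Delta U_j$ satisfies

$$\|u_j\|_{L^p}+2^{-j}\|u_j\|_{W^{1,p}}\le C2^{-j(\gamma-\varepsilon)},\qquad2\le p<\infty.$$

Interpolation gives $\|u_j\|_{C^\sigma}\le C2^{j(\sigma+N/p-\gamma+\varepsilon)}$ when $\sigma<1-N/p$. This is summable for large $p$ and small $\varepsilon$. The contribution of $f_0$ and $G$ is bounded in every $W^{1,p}$ with $p<\infty$. ∎

In the next estimate, the second solution may have arbitrary boundary values, and its source may contain an unknown smoother part.

**Theorem 2.2.** *Let $f$ be rough of order $r\in(-2,s-1)$, and let $0<\kappa<\kappa_*$ and $R_1\ge0$. There is a constant $C$ with the following property. If $a,b\in D$, $\|f_1\|_{H^{s-1}(\Omega)}\le R_1$, and $\tilde u\in L^2(\Omega)$ solves $-\operatorname{div}(b\nabla\tilde u)=f+f_1$ in the sense of distributions, then*

$$\|a-b\|\le C\|F(a)-\tilde u\|^\kappa. \tag{2.3}$$

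*In particular, $\|a-b\|\le C\|F(a)-F(b)\|^\kappa$ on $D$. Moreover,*

$$F(a)-F(b)\in H^{s+1}(\Omega)\quad\Longrightarrow\quad a=b. \tag{2.4}$$

*Proof.* Write $u=F(a)$, $w=u-\tilde u$ and $H=a-b$, and extend $a,b$ boundedly to $H^s(\mathbb R^N)$. Fix a small $\varepsilon>0$, take $\varepsilon'$ from (1.5), and let $\ell$ be small and dyadic.

*Step 1: a ball and a direction in which $H$ is elliptic.* Cover $\Omega$ with bounded overlap by balls $B$ of radius $L\ell$ centred in $\Omega$. The constant $L$ is fixed below. The Bramble–Hilbert lemma gives symmetric polynomial fields $H_B$ of degree less than $s$ with

$$\|H-H_B\|_{L^2(B)}+\ell\|\nabla(H-H_B)\|_{L^2(B)}\le C\ell^s\|H\|_{H^s(B)}. \tag{2.5}$$

Choose $a_B$ for $a$ in the same way, and put $h_B:=\max_B|H_B|$. Since $s>N/2$, both $h_B$ and $\max_B|a_B|$ are uniformly bounded. We will estimate $h_B$, so assume $h_B>0$.

For small $\ell$, the set $B\cap\Omega$ contains a ball of radius $L\ell/4$. By equivalence of norms on polynomials, there are $\xi\in\Xi$ and a point of the concentric half ball at which $|\xi\cdot H_B\xi|\ge2c_1h_B$. Also $|\nabla H_B|\le Ch_B/(L\ell)$ on $B$. These two constants do not depend on $L$. Hence, for a sufficiently large fixed $L$, there is $x\in\ell\mathbb Z^N$ such that

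$$B':=B_\ell(x)\subset B\cap\Omega,\qquad|\xi\cdot H_B\xi|\ge c_1h_B\ \text{ on }B'. \tag{2.6}$$

Choose $K$ attaining the maximum in (1.5), and let $\psi=\psi_{x,\ell,K\xi}$.

*Step 2: a matching test function.* We construct $\phi\in C_c^\infty(B')$ with

$$\operatorname{div}(a_B\nabla\psi)=h_B^{-1}\operatorname{div}(H_B\nabla\phi)+E,\qquad|E|\le C\ell^{s-1}. \tag{2.7}$$

Rescale $B'$ to the unit ball, and let $\hat H$ and $\hat a$ be the rescaled fields $H_B/h_B$ and $a_B$. They are polynomials with bounded coefficients. We have

$$e^{-iK\xi\cdot y}\operatorname{div}\big(\hat H\nabla(e^{iK\xi\cdot y}\omega)\big)=-K^2(\xi\cdot\hat H\xi)\omega+KL_1\omega+L_2\omega,$$

$$e^{-iK\xi\cdot y}\operatorname{div}\big(\hat a\nabla(e^{iK\xi\cdot y}\chi)\big)=K^2g_0+Kg_1+g_2.$$

The differential operators $L_1,L_2$ and the functions $g_j\in C_c^\infty(B_1)$ do not depend on $K$. Set $g_j=0$ for $j>2$ and $\omega_{-1}=\omega_{-2}=0$, and define

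$$\omega_j:=\frac{L_1\omega_{j-1}+L_2\omega_{j-2}-g_j}{\xi\cdot\hat H\xi},\qquad\phi(x+\ell y):=e^{iK\xi\cdot y}\sum_{j=0}^nK^{-j}\omega_j(y).$$

By (2.6), each $\omega_j$ ranges over a bounded subset of $C_c^\infty(B_1)$. The rescaled remainder is $O(K^{1-n})$. Taking $(n-1)\varepsilon'\ge s+1$ gives (2.7). We also have

$$|\nabla^j\phi|+|\nabla^j\psi|\le C\ell^{-j(1+\varepsilon)},\qquad j=0,1,2. \tag{2.8}$$

*Step 3: elimination of $u$.* Put $u_x=u-u(x)$. Lemma 2.1 gives $|u_x|\le C\ell^{\gamma_1-\varepsilon}$ on $B'$. The equations for $u$ and $\tilde u$ imply

$$\int u\operatorname{div}(H\nabla\phi)=-\int w\operatorname{div}(b\nabla\phi)+\int f_1\phi.$$

Combining this with (2.7) and $-\langle f,\psi\rangle=\int u_x\operatorname{div}(a\nabla\psi)$, we obtain

$$\begin{aligned}-h_B\langle f,\psi\rangle={}&h_B\int u_x\operatorname{div}((a-a_B)\nabla\psi)+\int u_x\operatorname{div}((H_B-H)\nabla\phi)\\&+h_B\int u_xE-\int w\operatorname{div}(b\nabla\phi)+\int f_1\phi.\end{aligned}$$

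Let $m_B:=\|a\|_{H^s(B)}+\|b\|_{H^s(B)}+\|f_1\|_{H^{s-1}(B')}+\ell^{N/2}$, so that $\sum_Bm_B^2\le C$. We bound the five terms.

- By (2.5) and (2.8), the first two are at most $C\ell^{N/2-2-3\varepsilon}\ell^{s+\gamma_1}m_B$.
- The third is at most $C\ell^{N+s-1}\le C\ell^{N/2-2}\ell^{s+1}m_B$.
- Since $b$ is bounded in $W^{1,4}$, the fourth is at most $C\ell^{N/2-2-2\varepsilon}\|w\|_{L^2(B')}$.
- For the fifth, let $P$ be the $L^2(B')$ projection of $f_1$ onto polynomials of degree at most $s-2$. Then $\|f_1-P\|_{L^2(B')}\le C\ell^{s-1}m_B$. Integrating the oscillatory factor by parts $n$ times gives $|\int P\phi|\le CK^{-n}\ell^{N/2}m_B$. The term is therefore at most $C\ell^{N/2-2}\ell^{s+1}m_B$.

The lower bound (1.5) now yields

$$\ell^{N/2}h_B\le C\ell^{-\gamma-4\varepsilon}\big(\|w\|_{L^2(B')}+\ell^{s+\gamma_1}m_B\big).$$

Square, sum over $B$, and use (2.5) and $\gamma_1\le\gamma$. This gives

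$$\|H\|\le C\ell^{-\gamma-4\varepsilon}\big(\|w\|+\ell^{s+\gamma_1}\big).$$

For small $\|w\|>0$, choose $\ell^{s+\gamma_1}$ comparable to $\|w\|$. For $w=0$, let $\ell\to0$. As $\varepsilon$ is arbitrary and $D$ is bounded, (2.3) follows.

Finally, suppose that $v=F(a)-F(b)\in H^{s+1}$. Then (2.3) applies with $\tilde u=F(a)$ and $f_1=-\operatorname{div}(b\nabla v)\in H^{s-1}$, which proves (2.4). ∎

Neither the exponent $\kappa_*$ nor the threshold $s-1$ can be increased.

**Proposition 2.3.** *(i) Let $-2<r<s-1$, let $f\in C^{r-\varepsilon}$ for all $\varepsilon>0$, and let $\kappa>\kappa_*$. For every small $\delta$ there is $b\in D$ with*

$$\|F(I)-F(b)\|\le\delta,\qquad\|I-b\|\ge2\delta^\kappa.$$

*Hence every reconstruction method has worst-case error at least $\delta^\kappa$ on $D$.*

*(ii) If $f\in V'$ belongs to $H^{s-1}$ on some ball in $\Omega$, then $F$ is not injective on $D$.*

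*Proof.* Let $u=F(I)$ and $b=I-H$, where $H$ is compactly supported and small enough in $X$ that $b\in D$. By (2.2),

$$\|F(I)-F(b)\|\le C\sup_{\|\psi\|_V\le1}\Big|\int u\operatorname{div}(H\nabla\psi)\Big|. \tag{2.9}$$

In case (ii), $u\in H^{s+1}_{\rm loc}$ in the ball. With a cutoff $\zeta$ and a small $c>0$, take $H=c\zeta(|\nabla u|^2I-\nabla u\otimes\nabla u)$. If this field vanishes identically, take $H=c\zeta I$ instead. In either case $H\ne0$ and $H\nabla u=0$.

For (i), suppose first that $\gamma\le1$. Rescale a fixed $(N+1)$-dimensional subspace of $C_c^\infty(B_1)$ to a ball $B_\ell(x)\subset\Omega$. It contains $h\ne0$ with $\int u\nabla h=0$. Normalize $H=hI$ to have a small fixed $X$-norm. Then $\|h\|$ is comparable to $\ell^s$, and $\|\nabla h\|\le C\ell^{s-1}$. Let $p$ be the mean of $\nabla\psi$ on the ball. For $0<\sigma<\gamma$, Lemma 2.1 and Poincaré's inequality give

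$$\Big|\int u\operatorname{div}(h\nabla\psi)\Big|=\Big|\int(u-u(x))\operatorname{div}(h(\nabla\psi-p))\Big|\le C\ell^{s+\sigma}\|\psi\|_V.$$

Choose $\sigma$ with $s/(s+\sigma)<\kappa$, and let $\ell^{s+\sigma}$ be a small multiple of $\delta$.

Now let $\gamma>1$, and take a noninteger $\beta\in(0,\gamma-1)$. Then $\nabla u\in C^\beta_{\rm loc}$. If $\nabla u\equiv0$, the claim is immediate. Otherwise, rotate and dilate about a point where $\nabla u\ne0$, and divide by a constant. We may then assume $\nabla u=e_1+p$ on the unit ball, where $p\in C^\beta(\mathbb R^N)$ has a fixed norm as small as we wish. For a vector field $k$, put

$$\mathcal H(k):=e_2\otimes e_2+k\otimes e_1+e_1\otimes k-k_1\,e_1\otimes e_1.$$

Thus $\mathcal H(k)e_1=k$ and $\mathcal H(k)_{22}=1$.

Let $\Pi_\ell$ be a smooth Fourier cutoff, equal to one for frequencies below $1/\ell$ and to zero above $2/\ell$. By the contraction principle, $k=-\Pi_\ell(\mathcal H(k)p)$ has a solution bounded in $C^\beta$ uniformly in $\ell$. By Bernstein's inequality, its derivatives up to order $s$ are $O(\ell^{\beta-s})$. On the unit ball,

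$$\mathcal H(k)\nabla u=(1-\Pi_\ell)(\mathcal H(k)p)=\operatorname{div}\Gamma,\qquad\|\Gamma\|_\infty\le C\ell^{1+\beta}.$$

Take $H=c\ell^{s-\beta}\zeta\mathcal H(k)$, with a fixed cutoff $\zeta$ and a small $c>0$. Then $b\in D$ and $\|H\|\ge c'\ell^{s-\beta}$, while the right side of (2.9) is $O(\ell^{s+1})$. Since $(s-\beta)/(s+1)\to\kappa_*$ as $\beta\uparrow\gamma-1$, the claim follows.

The statement about reconstruction methods holds because $y^\delta=F(I)$ satisfies (1.2) for both $I$ and $b$. ∎

## 3. A cone condition on the whole admissible set

For $a,b\in D$, put $S:=A(a)^{-1}A(b)$. These operators are uniformly bounded on $L^2$, $H_0^1$ and $W$. By (2.2) and the bound for $A(h)$,

$$F'(a)(a-b)=S(F(a)-F(b)),\qquad\|S-I\|_{L^2\to L^2}\le C\|a-b\|_{W^{1,4}}. \tag{3.1}$$

This is the mechanism behind the local estimates in [10, 12]. When $a$ and $b$ are far apart, we show that $S$ is still positive up to lower order terms. Roughness of the source will make those terms negligible.

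The first lemma is a dual form of the acute angle inequality of Ladyzhenskaya and Sobolevskii; see [5]. We include the argument to check uniformity on $D$.

**Lemma 3.1.** *For all $a,b\in D$ and $z\in L^2$,*

$$\langle z,Sz\rangle\ge c\|z\|^2-C\|z\|_{V'}^2.$$

*Proof.* Let $\psi=A(a)^{-1}z\in V$. Then $\langle z,Sz\rangle=\langle A(a)\psi,A(b)\psi\rangle$, so it suffices to bound this below by $c\|\psi\|_{H^2}^2-C\|\psi\|^2$. By approximation, we may calculate with smooth functions. Subscripts on $\psi$ denote derivatives, and $\nu$ is the outer normal. The identity

$$\psi_{ij}\psi_{kl}-\psi_{ik}\psi_{jl}=\partial_j(\psi_i\psi_{kl})-\partial_k(\psi_i\psi_{jl})$$

gives

$$\langle A(a)\psi,A(b)\psi\rangle=\int_\Omega a_{ij}b_{kl}\psi_{ik}\psi_{jl}+\int_{\partial\Omega}a_{ij}b_{kl}\psi_i(\nu_j\partial_k-\nu_k\partial_j)\psi_l+O(\|\nabla\psi\|_{L^4}\|\psi\|_{H^2}).$$

The first integral is at least $R^{-2}\|\nabla^2\psi\|^2$.

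On the boundary, $\psi_i=\nu_i\partial_\nu\psi$, and $\nu_j\partial_k-\nu_k\partial_j$ is tangential. Up to $O(|\partial_\nu\psi|^2)$, the boundary integrand is therefore a tangential derivative of $\frac12|\partial_\nu\psi|^2$ with coefficients $a_{ij}b_{kl}\nu_i\nu_l$. After integration by parts, the boundary integral is bounded by

$$C\int_{\partial\Omega}(1+|\nabla a|+|\nabla b|)|\partial_\nu\psi|^2\le C\|\partial_\nu\psi\|^2_{L^{8/3}(\partial\Omega)}.$$

Here we used the trace map $H^1(\Omega)\to L^4(\partial\Omega)$. The maps from $H^1(\Omega)$ into $L^4(\Omega)$ and $L^{8/3}(\partial\Omega)$ are compact. Both errors are thus at most $\eta\|\psi\|_{H^2}^2+C_\eta\|\psi\|^2$ for every $\eta>0$. ∎

**Lemma 3.2.** *There is an inner product $(\cdot,\cdot)_W$ on $W$, with norm $\|\cdot\|_W$ equivalent to the $H^{s+1}$ norm, such that*

$$(w,Sw)_W\ge c\|w\|_W^2-C\|w\|^2\qquad(a,b\in D,\ w\in W). \tag{3.2}$$

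*Proof.* Extend $\nu$ smoothly to $\overline\Omega$ with $|\nu|\le1$. Put $\partial_\nu=\nu\cdot\nabla$ and $Z_i=\partial_i-\nu_i\partial_\nu$. The fields $Z_i$ are tangent to $\partial\Omega$. For $0\le j\le s+1$, let $P_jw$ be the array of all functions

$$\partial_\nu^jZ_{i_1}\cdots Z_{i_{s+1-j}}w.$$

For $\phi\in V$, two integrations by parts give

$$\|\partial_\nu Z_i\phi\|^2=\langle Z_i^2\phi,\partial_\nu^2\phi\rangle+O(\|\phi\|_{H^2}\|\phi\|_{H^1}).$$

Applying this to tangential derivatives of $w\in W$ of order $s-1$, we get

$$\|P_1w\|^2\le C\|P_0w\|\|P_2w\|+C\|w\|_{H^{s+1}}\|w\|_{H^s}. \tag{3.3}$$

Hence, for every $\omega>0$,

$$(w,v)_W:=\langle w,v\rangle+\sum_{j\ne1}\omega^j\langle P_jw,P_jv\rangle$$

defines an equivalent norm on $W$. We will take $\omega$ small.

Consider sequences $a_n,b_n\in D$ that converge in $W^{1,4}$, and $w_n\rightharpoonup0$ in $W$. Then $v_n:=S_nw_n\rightharpoonup0$ in $W$. We drop the index $n$; all constants below are independent of the sequences. By compact embedding,

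$$\|\nabla^ka\,\nabla^iv\|=o(1)\quad\text{if }k\le s,\ i\le s,\ k+i\le s+1, \tag{3.4}$$

and likewise for $b$ and $w$. Indeed, for $k<s$ we estimate both factors in $L^4$. For $k=s$ we use $v\to0$ in $C^1(\overline\Omega)$.

*Tangential derivatives.* The field $\sigma=a\nabla v-b\nabla w$ is divergence free. For any smooth vector field $Z$, so is $(Z\cdot\nabla)\sigma-(\sigma\cdot\nabla)Z+(\operatorname{div}Z)\sigma$. Apply this operation $s$ times with fields $Z_i$, and let $\tilde v,\tilde w\in H_0^1$ be the corresponding derivatives of $v,w$. By (3.4), $a\nabla\tilde v-b\nabla\tilde w$ differs from a divergence-free field by $o(1)$ in $L^2$. Therefore

$$\|\tilde v-S\tilde w\|_{H^1}=o(1).$$

Let $Z$ be one more of the fields $Z_i$, with formal adjoint $Z^*$. For $\phi\in H_0^1$ and smooth $\psi$ vanishing on the boundary, integration by parts gives

$$\Big|\langle Z\phi,A(a)\psi\rangle-\int a\nabla\phi\cdot\nabla Z^*\psi\Big|\le C\|\phi\|_{H^1}\|\psi\|_{W^{1,4}}.$$

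Use this for $(a,S\tilde w)$ and $(b,\tilde w)$. The two integrals agree because $Z^*\psi\in H_0^1$. Thus $d:=(ZS-SZ)\tilde w$ satisfies

$$|\langle d,A(a)\psi\rangle|\le C\|\psi\|_{W^{1,4}}\qquad(\psi\in V).$$

The operators $S_n$ converge in norm on $L^2$ and on $H_0^1$, so $d\rightharpoonup0$ in $L^2$. Hence $\psi=A(a)^{-1}d$ tends to zero in $W^{1,4}$, and this choice gives $\|d\|=o(1)$.

We have shown that $P_0v=SP_0w+o(1)$ in $L^2$. Since $P_0w\to0$ in $V'$, Lemma 3.1 yields

$$\|P_0v\|\le C\|P_0w\|+o(1),\qquad\langle P_0w,P_0v\rangle\ge c\|P_0w\|^2-o(1). \tag{3.5}$$

*Normal derivatives.* Put $n_a:=\nu\cdot a\nu+1-|\nu|^2$, which lies between two positive constants. We have $\partial_i=Z_i+\nu_i\partial_\nu$ and $(1-|\nu|^2)\partial_\nu=\sum_i\nu_iZ_i$. The principal part of $\operatorname{div}(a\nabla\cdot)$ is therefore $n_a\partial_\nu^2$ plus multiples of $\partial_\nu Z_i$ and $Z_iZ_k$. Differentiate $A(a)v=A(b)w$ a total of $s-1$ times and use (3.4). For $j\ge2$, this gives

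$$\Big\|P_jv-\frac{n_b}{n_a}P_jw\Big\|\le C\sum_{i=j-2}^{j-1}\big(\|P_iv\|+\|P_iw\|\big)+o(1). \tag{3.6}$$

By (3.3) and (3.5), for every $\eta>0$,

$$\|P_1v\|+\|P_1w\|\le\eta\big(\|P_2v\|+\|P_2w\|\big)+C_\eta\|P_0w\|+o(1).$$

Insert this in (3.6) for $j=2$ with $\eta$ small, and then proceed by induction on $j$. For every $j\ne1$, we obtain $\|P_jv\|\le C\sum_{i\le j,\,i\ne1}\|P_iw\|+o(1)$ and

$$\langle P_jw,P_jv\rangle\ge c\|P_jw\|^2-C\sum_{i<j,\ i\ne1}\|P_iw\|^2-o(1).$$

Multiply by $\omega^j$ and sum. For a sufficiently small fixed $\omega$, there is $c_2>0$ such that

$$(w,v)_W\ge2c_2\|w\|_W^2-o(1). \tag{3.7}$$

If (3.2) failed with $c=c_2$ for every $C$, there would be sequences with $\|w_n\|_W=1$ and $(w_n,S_nw_n)_W<c_2-n\|w_n\|^2$. Boundedness of $S_n$ forces $\|w_n\|\to0$, so $w_n\rightharpoonup0$ in $W$. A subsequence then contradicts (3.7). ∎

We can now specify the two settings for the method. For $M\ge1$ and $\mu>0$, define

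$$k_M(w)^2:=\min_{v\in W}\big\{\|v\|_W^2+M^2\|w-v\|^2\big\},\qquad\|w\|_Y^2:=\frac{\|w\|^2+\mu^2k_M(w)^2}{1+\mu^2M^2}. \tag{3.8}$$

This is an equivalent Hilbert norm on $L^2$ with $\|w\|_Y\le\|w\|$. It gives less weight to the smooth part of the residual.

For the second setting, choose $\rho\in C_c^\infty(\mathbb R^N)$ positive in $\Omega$ and zero on $\partial\Omega$, and put

$$f_\lambda:=f+\lambda^3\rho\sum_{\xi\in\Xi}\cos(\lambda\xi\cdot x). \tag{3.9}$$

A smooth addition changes the left side of (1.5) by less than any power of $\ell$. So $f_\lambda$ is rough of the same order as $f$.

**Proposition 3.3.** *Let $f$ be rough of order $r\in(-2,s-1)$. There are $\theta,q\in(0,1)$ and $\mu>0$ such that*

$$\|F(a)-F(b)-\theta F'(a)(a-b)\|_Y\le q\|F(a)-F(b)\|_Y\qquad\text{for all }a,b\in D \tag{3.10}$$

*in each of the following settings:*

*(A) the norm is (3.8), with $M$ sufficiently large;*

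*(B) the norm is that of $L^2$, and the source is (3.9), with $\lambda$ sufficiently large.*

*Proof.* Put $T=I-\theta S$. Expand the squares and use Lemmas 3.1 and 3.2. For a small $\theta$, there is $q_0\in[1-\theta/2,1)$ with

$$\|Tz\|\le q_0\|z\|+C\|z\|_{V'},\qquad\|Tv\|_W\le q_0\|v\|_W+C\|v\|. \tag{3.11}$$

Fix $q_0<q_1<q<1$. By (3.1), there is $\eta_0>0$ such that $\|T\|_{L^2\to L^2}\le q_0$ whenever $\|a-b\|_{W^{1,4}}<\eta_0$. Call these pairs *close*, and the others *distant*. The distant pairs form a compact set in the $W^{1,4}$ topology. We must prove $\|Tw\|_Y\le q\|w\|_Y$ for $w=F(a)-F(b)$.

*Setting (A).* Let $v$ attain the minimum in (3.8), and put $z=w-v$. Then $M^2\langle z,\phi\rangle=(v,\phi)_W$ for all $\phi\in W$. It follows that

$$\|v\|\le\|w\|,\qquad\|z\|\le M^{-1}k_M(w),\qquad\|z\|_{W'}\le M^{-2}k_M(w).$$

The embedding $L^2\subset V'$ is compact, and $V'\subset W'$ is injective. So $\|z\|_{V'}\le\eta\|z\|+C_\eta\|z\|_{W'}$ for every $\eta>0$. Use $Tw=Tv+Tz$ as a competitor in (3.8). For large $M$, (3.11) gives

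$$k_M(Tw)\le q_0k_M(w)+C\|v\|+CM\|z\|_{V'}\le q_1k_M(w)+C_1\|w\|,$$

where $C_1$ is independent of $M$.

Set $\mu=(q-q_1)/C_1$, and write $|w|_M^2=\|w\|^2+\mu^2k_M(w)^2$. For close pairs,

$$|Tw|_M\le q_1|w|_M+C_1\mu\|w\|\le q|w|_M.$$

For distant pairs we have $|Tw|_M\le q_1|w|_M+C\|w\|$, and $\|w\|$ is bounded. It remains to show that $k_M(w)\to\infty$ uniformly on distant pairs.

If this fails, there are $M_n\to\infty$ and distant pairs converging to some $(a,b)$ with $k_{M_n}(w_n)$ bounded. The minimizers $v_n$ are then bounded in $W$, and $w_n-v_n\to0$ in $L^2$. Hence $F(a)-F(b)\in H^{s+1}$. Since $a\ne b$, this contradicts (2.4).

*Setting (B).* Only distant pairs need attention. For a smooth positive definite $a$, the function $\varphi=\rho\cos(\lambda\xi\cdot x)/(\xi\cdot a\xi)$ lies in $H_0^1$, and

$$A(a)\varphi-\lambda^2\rho\cos(\lambda\xi\cdot x)=\lambda h_1\sin(\lambda\xi\cdot x)+h_2\cos(\lambda\xi\cdot x)$$

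with fixed smooth $h_1,h_2$. The right side tends to zero weakly in $H^{-1}$, hence strongly in $V'$. In particular, $\lambda^2\rho\cos(\lambda\xi\cdot x)$ is bounded in $V'$. Approximating the compact set $D$ in $W^{1,4}$ by finitely many smooth coefficients, we get

$$\lambda^{-1}F(a)=\rho\sum_{\xi\in\Xi}\frac{\cos(\lambda\xi\cdot x)}{\xi\cdot a\xi}+o(1)\quad\text{in }L^2,$$

uniformly on $D$. Therefore $\|\lambda^{-1}w\|_{V'}\to0$ uniformly, while

$$\|\lambda^{-1}w\|^2\to\frac12\sum_{\xi\in\Xi}\int_\Omega\rho^2\Big(\frac1{\xi\cdot a\xi}-\frac1{\xi\cdot b\xi}\Big)^2$$

uniformly. This limit has a positive minimum over distant pairs. The first inequality in (3.11) now gives (3.10) for large $\lambda$. ∎

Inequality (3.10) implies

$$\langle F(a)-F(b),F'(a)(a-b)\rangle_Y\ge\frac{1-q}{\theta}\|F(a)-F(b)\|_Y^2.$$

This is a weak cone condition of the type introduced by Scherzer [15], here valid on all of $D$. Together with Theorem 2.2, it shows that $a^\dagger$ is the only constrained stationary point of $\|F(a)-F(a^\dagger)\|_Y^2$ on $D$.

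## 4. Global convergence and rate of convergence

We first check that the method is well defined.

**Lemma 4.1.** *Equation (1.3) has a unique solution in $D$ for all $t\ge0$. On bounded time intervals it depends continuously in $X$ on $y^\delta$. Put*

$$d(t):=\|F(a^\delta(t))-y^\delta\|_Y,\qquad n(t):=\|a^\delta(t)-a_0\|_X,\qquad J:=d^2+\alpha n^2.$$

*Then, for every $z\in D$,*

$$J'-\alpha'n^2\le Q(z;a^\delta(t),t)-J. \tag{4.1}$$

*Proof.* The function $Q(\cdot;a,t)$ is strongly convex, and $F,F'$ are Lipschitz on $D$. The variational inequality for its minimizer $z_*(a,t)$ shows that $z_*$ is continuous in $t$ and Lipschitz in $a$ and $y^\delta$, uniformly for bounded $t$ and $y^\delta$. Picard iteration applies to

$$a^\delta(t)=e^{-t}a_0+\int_0^te^{t'-t}z_*(a^\delta(t'),t')\,dt'.$$

The iterates stay in $D$, because the right side is a convex combination of elements of $D$. Gronwall's inequality gives continuous dependence.

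Write $a=a^\delta(t)$. The left side of (4.1) is the derivative of $Q(\cdot;a,t)$ at $a$ in the direction $z_*-a$. By convexity, it is at most $Q(z_*)-Q(a)\le Q(z)-J$. ∎

We can now prove the main result on the evolution equation.

**Theorem 4.2.** *Let $f$ be rough of order $r\in(-2,s-1)$, fix setting (A) or (B) of Proposition 3.3, and let $\tau>1$. There is $\delta_0>0$ such that the following holds for all $a_0,a^\dagger\in D$ and all data satisfying (1.2) with $0<\delta\le\delta_0$.*

*(i) The stopping time $t_\delta$ is finite, and for every $0<\kappa<\kappa_*$,*

$$\|a^\delta(t_\delta)-a^\dagger\|\le C_\kappa\delta^\kappa,$$

*where $C_\kappa$ is independent of $a_0$, $a^\dagger$ and the data.*

*(ii) If $\alpha$ decays exponentially, then $t_\delta=O(|\log\delta|)$.*

*(iii) If $-\alpha'/\alpha\le c_\alpha<1-\tau^{-2}$, then $a^\delta(t_\delta)\to a^\dagger$ in $H^s$ as $\delta\to0$, for each fixed $a_0$ and $a^\dagger$.*

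*Proof.* Write $a=a^\delta(t)$ and $e=a-a^\dagger$, and assume $\delta\le1$. By (3.10),

$$\|F(a)-y^\delta-\theta F'(a)e\|_Y^2\le(qd+2\delta)^2\le qd^2+\frac{4\delta^2}{1-q}.$$

Taking $z=a-\theta e\in D$ in (4.1), we find

$$J'\le-(1-q)J+C(\delta^2+\alpha).$$

Thus $J(t)\le C\delta^2+o(1)$ as $t\to\infty$, uniformly in $a_0$, $a^\dagger$ and the data. By Theorem 2.2 and compactness of $D$, for every $\eta>0$ there are $t_1$ and $\delta_1>0$ with

$$\|a^\delta(t)-a^\dagger\|_{W^{1,4}}\le\eta\qquad(t\ge t_1,\ \delta\le\delta_1). \tag{4.2}$$

Fix $\vartheta\in(1/\tau,1)$. For $t_1\le t<t_\delta$ we have $d>\tau\delta$. If $\eta$ is small, (3.1) and equivalence of the norms give

$$\|F(a)-y^\delta-F'(a)e\|_Y\le\delta+C\eta(d+\delta)\le\vartheta d.$$

Put $n_0=\|a^\dagger-a_0\|_X$, and take $z=a^\dagger$ in (4.1). Then

$$J'-\alpha'n^2\le-(1-\vartheta^2)d^2+\alpha(n_0^2-n^2)\qquad(t_1\le t<t_\delta). \tag{4.3}$$

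In particular, $J'\le-c_3J+\alpha n_0^2$ with $c_3=1-\vartheta^2$. On this interval, therefore,

$$\tau^2\delta^2<J(t)\le Ce^{-c_3(t-t_1)}+C\int_{t_1}^te^{-c_3(t-t')}\alpha(t')\,dt'.$$

The right side tends to zero, and it does so exponentially if $\alpha$ does. This proves that $t_\delta$ is finite and gives (ii). At the stopping time, $\|F(a^\delta(t_\delta))-F(a^\dagger)\|\le C\delta$, so Theorem 2.2 gives (i).

For (iii), it suffices to consider sequences $\delta\to0$ along which $t_\delta$ converges in $[0,\infty]$. If the limit is finite, $a^\delta(t_\delta)$ converges in $X$ by continuous dependence. By (i), its limit is $a^\dagger$.

Suppose that $t_\delta\to\infty$. Choose $\vartheta$ so that $c_4:=1-\vartheta^2-c_\alpha>0$, and let $\varepsilon>0$. By weak lower semicontinuity of the norm, we can take $\eta$ in (4.2) so small that also $n^2\ge n_0^2-\varepsilon$. For $\Phi:=J/\alpha$, inequality (4.3) gives

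$$\Phi'\le-c_4\frac{d^2}{\alpha}-(n^2-n_0^2)\le-c_4(\Phi-n_0^2)+\varepsilon\qquad(t_1\le t<t_\delta).$$

The value $\Phi(t_1)$ is bounded independently of $\delta$, and $\varepsilon$ is arbitrary. Hence $\limsup n(t_\delta)\le n_0$. By (i) and boundedness of $D$, we also have $a^\delta(t_\delta)\rightharpoonup a^\dagger$ in $X$. These two facts imply strong convergence. ∎

By Proposition 2.3, no method satisfies the bound in (i) with an exponent $\kappa>\kappa_*$.

## 5. Examples

We conclude by verifying (1.5) for two classes of sources. In both, $-2<r<s-1$.

**Example 5.1 (an explicit source).** The lacunary series

$$f_r(x):=\sum_{j\ge0}2^{-jr}\sum_{\xi\in\Xi}\cos(2^j\xi\cdot x)$$

belongs to $C^r$. Given $\varepsilon>0$, choose $\varepsilon'\in(0,\varepsilon)$ with $|r|\varepsilon'<\varepsilon$. Choose $j$ so that $K=2^j\ell\in[\ell^{-\varepsilon'},2\ell^{-\varepsilon'})$.

In $\langle f_r,\psi_{x,\ell,K\xi}\rangle$, the exponential with frequency $-2^j\xi$ contributes a term of modulus $\frac12\ell^{N+r}K^{-r}$. No two vectors in $\Xi$ are parallel, so every other frequency $\pm2^i\xi'$ satisfies

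$$|K\xi\pm2^i\ell\xi'|\ge c\max\{K,2^i\ell\}.$$

By the rapid decay of $\hat\chi$, these other terms sum to less than any power of $\ell$. Thus $f_r$ is rough of order $r$, and so is $1+cf_r$ for every $c\ne0$. For $r>0$, this gives positive continuous sources arbitrarily close to the constant $1$.

**Example 5.2 (random sources).** Let $\mathcal W$ be Gaussian white noise on $\mathbb R^N$, and let $\zeta\in C_c^\infty(\mathbb R^N)$ equal one near $\overline\Omega$. For any deterministic $f_0\in C^r$ and $c_0\ne0$, put

$$f:=f_0+c_0\,\zeta\,(1-\Delta)^{-\sigma/2}\mathcal W,\qquad\sigma:=r+N/2.$$

By the standard regularity of white noise, $f\in C^{r-\varepsilon}$ for all $\varepsilon>0$ almost surely. We show that (1.5) also holds almost surely.

Fix $\varepsilon>0$. Choose $\varepsilon'\in(0,\varepsilon)$ with $|\sigma|\varepsilon'<\varepsilon/2$, and an integer $n>2N/\varepsilon$. For $j=1,\dots,n$, put $K_j=j\ell^{-\varepsilon'}$ and $\psi_j=\operatorname{Re}\psi_{x,\ell,K_j\xi}$. The Gram matrix of these functions in $L^2(\mathbb R^N)$ is $\ell^N(\frac12\|\chi\|_{L^2}^2I+o(1))$. Every $\psi$ in their span satisfies

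$$\|\psi\|_{H^{-\sigma}}\ge c\,\ell^{\sigma+\varepsilon/2}\|\psi\|_{L^2}.$$

For $\sigma\ge0$, this follows from $\|\psi\|_{L^2}^2\le\|\psi\|_{H^\sigma}\|\psi\|_{H^{-\sigma}}$ and $\|\psi\|_{H^\sigma}\le C\ell^{-\sigma(1+\varepsilon')}\|\psi\|_{L^2}$. For $\sigma<0$ we have $|\sigma|<N/2$, and it follows from Sobolev's inequality, since $\psi$ is supported in a ball of radius $\ell$.

The Gaussian vector $(\langle f,\psi_j\rangle)_{j\le n}$ therefore has covariance at least $c\,\ell^{2(N+r)+\varepsilon}I$. Bounding its density, we obtain

$$\mathbb P\Big(\max_{j\le n}|\langle f,\psi_j\rangle|<\ell^{N+r+\varepsilon}\Big)\le C\ell^{n\varepsilon/2},$$

whatever its mean. There are $O(\ell^{-N})$ pairs $(x,\xi)$, and $\ell^{n\varepsilon/2-N}$ is summable over dyadic $\ell$. The Borel–Cantelli lemma, applied for a sequence $\varepsilon\to0$, proves the claim.

In particular, almost every realization of white noise, taken as the known source, determines all tensors in $D$ simultaneously. For the regularity $s=2$ used in [12], the critical exponent is $2/3$ for planar white noise and $4/5$ for white noise in three dimensions. For the positive continuous sources of Example 5.1 with $0<r<1$, it is $(1-r)/3$. For every $s$, the critical exponent tends to $1$ as $r\downarrow-2$.
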